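# A SHORT PROOF OF THE BIRGÉ–MASSART BOUNDS FOR INTEGRAL FUNCTIONALS OF A DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the bounds of Birgé and Massart for estimating $T(f)=\int\varphi(f,f',\dots,f^{(k)},x)\,dx$ from $n$ observations with a density of smoothness $s>k$. Near a positive density at which $\varphi$ has a positive second derivative with respect to $f^{(k)}$, no estimator converges faster than $n^{-4(s-k)/(4s+1)}$. If $s\ge 2k+\frac14$ and $\varphi$ has $\max(3,k+2)$ continuous derivatives, the rate $1/\sqrt n$ is attained over Hölder balls on $[0,1]$ (periodic when $k\ge1$), provided that integration by parts leaves no boundary term. This proviso is automatic when $k=0$, when $\varphi$ does not depend on $x$, or when the densities are smooth on the whole line. It is missing from the original statement, and we show that it is necessary on every ball with an interior point. We also recover the Hellinger inequality of Birgé and Massart, with better numerical constants.

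*Key words and phrases.* Integral functionals, minimax rates, mixtures of product measures, kernel estimators, sample splitting.

## 1. Introduction.

Bickel and Ritov (1988) found that $\int (f^{(k)})^2$ can be estimated at the rate $n^{-1/2}$ exactly when the smoothness $s$ of the density $f$ is at least $2k+\frac14$. Birgé and Massart (1995), hereafter BM, obtained the same threshold for

$$T(f)=\int_0^1\varphi\big(f(x),f'(x),\dots,f^{(k)}(x),x\big)\,dx. \tag{1.1}$$

Their main result consists of a lower bound (their Theorem 2, deduced from their Theorem 1) and an upper bound (their Theorem 4). We prove both from first principles, and we number our theorems as they do.

Consider the lower bound first. Following Le Cam (1973), one tests $f$ against a mixture of densities $f+l_\lambda$, where $l_\lambda$ is a sum of bumps with random signs $\lambda$. BM control the mixture by conditioning on cell counts [see Robins, Tchetgen Tchetgen, Li and van der Vaart (2009) for an extension]. It is well known that Ingster's second moment calculation is quicker [see Ingster and Suslina (2003)], and we use it. There remains the linear term in the expansion of $T(f+l_\lambda)$, which may dominate the quadratic term. The proofs known to us remove it by constructing, cell by cell, bumps orthogonal to the derivative of $T$.

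This construction can be omitted. The linear term cancels in

$$T(f+l_\lambda)+T(f-l_\lambda)-2T(f),$$

so $T$ is large at one or both of any two opposite vertices of the cube. Half of the vertices are enough, and translates of a single bump therefore serve for every functional. That a prior need only put part of its mass on the alternative is familiar from the method of fuzzy hypotheses [Tsybakov (2009), Chapter 2]. A related pairing, of cells rather than vertices, is used for discrete distributions [see, e.g., Issartel (2026)].

For the upper bound, BM expand $T$ to second order around a preliminary estimator, which they keep in the domain of $\varphi$ by an exponential inequality for empirical processes. The quadratic term is left to the projection $U$-statistics of Laurent, whose analysis appears in Laurent (1996, 1997). Krishnamurthy, Kandasamy, Póczos and Wasserman (2014) take the same route for divergences, and lose an arbitrarily small power of $n$ at the critical smoothness.

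We keep the expansion, but need neither $U$-statistics nor exponential inequalities. The preliminary estimator is chosen inside the model by the usual minimum distance device. The quadratic term is handled by the identity

$$S(e,e)=S(a_1+a_2,e)-S(a_1,a_2)+S(a_1-e,a_2-e), \tag{1.2}$$

valid for any symmetric bilinear form $S$. When $a_1,a_2$ are independent estimates of $e$, the first term on the right is linear in $e$, the second is known, and the third is a product of independent errors. One elementary lemma on kernel estimators then bounds every term, including at $s=2k+\frac14$.

These devices have precedents. The algebra in (1.2) underlies the estimator of Laurent (1996). The use of two independent undersmoothed estimates is the double cross-fitting of Newey and Robins (2018), studied for $\int f^2$ by Cattaneo and Jansson (2019) and for a covariance functional by McClean, Balakrishnan, Kennedy and Wasserman (2024). Koltchinskii and Li (2023) put independent estimates into the arguments of a Taylor polynomial, so that moment bounds replace concentration inequalities. Our contribution to the upper bound is the resulting short proof for (1.1). Like BM, and unlike Laurent, we aim at the rate and not at efficiency.

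We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ for the scalar product and the $\mathbb L^p$ norms on $[0,1]$, and $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance. The law of $n$ independent observations with density $g$ is $\mathbb P_g^n$. Let $s=m+\nu$, where $m\ge0$ is an integer and $0<\nu\le1$, and let $A>0$. The class $\mathscr L_s(\mathbf K,A)$ consists of the $m$ times continuously differentiable functions on $[0,1]$ with

$$K_i'\le f^{(i)}\le K_i\quad(0\le i\le m),\qquad |f^{(m)}(x)-f^{(m)}(y)|\le A|x-y|^\nu .$$

The class $\tilde{\mathscr L}_s(t,A)$ consists of the functions which satisfy these conditions with $K_i=-K_i'=t$, have compact support in $(0,1)$ and have integral zero.

## 2. Lower bounds.

We start in an abstract setting, with a probability $P=f\cdot\mu$.

**Assumption $\mathbb A$.** The functions $g_1,\dots,g_p$ vanish outside disjoint sets $A_1,\dots,A_p$ and satisfy $|g_j|\le\alpha\le1$ and $\int g_j\,dP=0$.

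Put $a_j=\int g_j^2\,dP$ and, for $\lambda\in\{-1,1\}^p$,

$$G_\lambda=\sum_j\lambda_jg_j,\qquad f_\lambda=f(1+G_\lambda),\qquad \overline Q_n=2^{-p}\sum_\lambda\mathbb P^n_{f_\lambda}.$$

In this section $\mathbb E$ is expectation under $P^n$, and

$$L=\frac{d\overline Q_n}{dP^n}=2^{-p}\sum_\lambda\prod_{i=1}^n\big(1+G_\lambda(x_i)\big).$$

**Theorem 1.** *Under Assumption $\mathbb A$,*

$$H^2(P^n,\overline Q_n)\le C(\alpha)\,n^2\sum_ja_j^2,\qquad C(\alpha)=\min\Big\{\frac14,\Big(\frac{\operatorname{artanh}\alpha}{4\alpha}\Big)^2\Big\}.$$

The function $C$, extended by continuity to $[0,1]$, is nondecreasing. It satisfies $C(0)=\frac1{16}$, $C(\frac12)<0.076$ and $C\le\frac14$. The corresponding values in BM are $\frac1{16}$, $0.11$ and $(\operatorname{arcosh}3)^{-2}>0.32$, and their constant depends on two further parameters.

We begin with Ingster's calculation. Theorems 2 and 3 use only this lemma, not Theorem 1.

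**Lemma 1.** *Under Assumption $\mathbb A$, $\ \mathbb EL^2\le\exp\big(\frac12n^2\sum_ja_j^2\big)$.*

*Proof.* We have $0\le\int(1+G_\lambda)(1+G_{\lambda'})\,dP=1+\sum_j\lambda_j\lambda'_ja_j$. Hence

$$\mathbb EL^2=4^{-p}\sum_{\lambda,\lambda'}\Big(1+\sum_j\lambda_j\lambda_j'a_j\Big)^n\le4^{-p}\sum_{\lambda,\lambda'}e^{n\sum_j\lambda_j\lambda_j'a_j}=\prod_j\cosh(na_j),$$

and $\cosh x\le e^{x^2/2}$. □

*Proof of Theorem 1.* Hölder's inequality gives $1=\mathbb EL\le(\mathbb E\sqrt L)^{2/3}(\mathbb EL^2)^{1/3}$. By Lemma 1,

$$H^2\le1-(\mathbb EL^2)^{-1/2}\le\tfrac14n^2\sum_ja_j^2 .$$

For the other bound we may suppose $0<\alpha<1$ and $n\ge2$. The Cauchy–Schwarz inequality applied to $\int_1^yu^{-1/2}du$ gives $4(\sqrt y-1)^2\le(y-1)\log y$. This yields the classical comparison with the Jeffreys divergence:

$$8H^2\le\mathbb E[(L-1)\log L]=F(1)-F(0),\qquad F(t)=2^{-p}\sum_\lambda\mathbb E\Big[\log L\cdot\prod_i\big(1+tG_\lambda(x_i)\big)\Big].$$

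The polynomial $F$ is even, so $F(1)-F(0)\le\frac12\max_{[0,1]}F''$. Since $L$ is symmetric in the $x_i$,

$$F''(t)=n(n-1)\,2^{-p}\sum_\lambda\mathbb E\Big[\log L\cdot G_\lambda(x_1)G_\lambda(x_2)\prod_{i\ge3}\big(1+tG_\lambda(x_i)\big)\Big]. \tag{2.1}$$

Let $\tau_j=\operatorname{artanh}g_j$ and $c=\log\cosh$. From $1\pm g_j=(1-g_j^2)^{1/2}e^{\pm\tau_j}$ and $1+G_\lambda=\prod_j(1+\lambda_jg_j)$ we get

$$\log L=\tfrac12\sum_{i,j}\log\big(1-g_j^2(x_i)\big)+\sum_jc\Big(\sum_i\tau_j(x_i)\Big).$$

Because $G_\lambda$ is centered, a term which is free of $x_1$ or free of $x_2$ contributes nothing to (2.1). We may thus drop the first sum, and replace the $j$th term of the second by

$$c(z+u+v)-c(z+u)-c(z+v)+c(z),$$

where $u=\tau_j(x_1)$, $v=\tau_j(x_2)$ and $z=\sum_{i\ge3}\tau_j(x_i)$. This difference is at most $|uv|$ in absolute value, since $|c''|\le1$. As $|G_\lambda\tau_j|=g_j\tau_j$, we conclude that

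$$H^2\le\frac{n(n-1)}{16}\sum_j\Big(\int g_j\tau_j\,dP\Big)^2.$$

Finally, $g_j\tau_j\le g_j^2\,\alpha^{-1}\operatorname{artanh}\alpha$. □

The next consequence of Lemma 1 requires only a bound on second differences of $T$.

**Corollary 1.** *Let Assumption $\mathbb A$ hold with $n^2\sum_ja_j^2\le1$. Let $T$ be defined on a set $\Theta$ of densities containing $f$ and all the $f_\lambda$, and suppose that*

$$T(f_\lambda)+T(f_{-\lambda})-2T(f)\ge4\beta>0\quad\text{for all }\lambda .$$

*Then every estimator $\hat T_n$ satisfies $\sup_{g\in\Theta}\mathbb P_g^n\big[|\hat T_n-T(g)|\ge\beta\big]\ge\frac19$.*

*Proof.* Call the supremum $\eta$ and let $E=\{\hat T_n\ge T(f)+\beta\}$, so that $P^n(E)\le\eta$. At least half of the $\lambda$ satisfy $T(f_\lambda)\ge T(f)+2\beta$, and for these $\mathbb P^n_{f_\lambda}(E)\ge1-\eta$. By the Cauchy–Schwarz inequality and Lemma 1,

$$\tfrac14(1-\eta)^2\le\overline Q_n(E)^2\le P^n(E)\,\mathbb EL^2\le\eta\sqrt e .$$

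This is impossible for $\eta\le\frac19$. □

Now let $T$ be defined on a set $\Theta$ of densities on the line. Fix $f\in\Theta$ and put $B_t=f+\tilde{\mathscr L}_s(t,A)$.

**Theorem 2.** *Suppose that $k\le m$, that $\log f$ is bounded on $[0,1]$ and that $B_t\subset\Theta$ for small $t$. Suppose also that, for $l\in\tilde{\mathscr L}_s(t,A)$,*

$$\Big|T(f+l)-T(f)-\sum_{i=0}^k\langle T_i',l^{(i)}\rangle-\frac12\sum_{i,j=0}^k\langle T''_{i,j},l^{(i)}l^{(j)}\rangle\Big|\le\omega(t)\|l^{(k)}\|_2^2, \tag{2.2}$$

*where $\omega(t)\to0$ as $t\to0$, the functions $T_i'$ and $T''_{i,j}$ are bounded, and $\theta=\inf_{[0,1]}T''_{k,k}>0$. Then there is an $\varepsilon>0$ such that, for every small $t>0$ and all $n\ge n_0(t)$,*

$$\inf_{\hat T_n}\sup_{g\in B_t}\mathbb P_g^n\big[|\hat T_n-T(g)|\ge\varepsilon n^{-\delta}\big]\ge\frac19,\qquad\delta=\frac{4(s-k)}{4s+1}.$$

**Remark 1.** We have $\delta<\frac12$ exactly when $s<2k+\frac14$. For the functional (1.1), condition (2.2) holds if $f$ is of class $C^k$ and $\varphi$ is of class $C^2$ near the curve $(f(x),\dots,f^{(k)}(x),x)$. This follows from Taylor's formula and the inequalities $\|l^{(i)}\|_2\le\|l^{(k)}\|_2$, $i\le k$.

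*Proof of Theorem 2.* Take any smooth $b\ne0$ with compact support in $(0,1)$ and integral zero. Multiply it by a small constant so that

$$2\|b^{(m)}\|_\infty\le A,\qquad\|b^{(m+1)}\|_\infty\le A,\qquad\|b\|_2^2\le\inf_{[0,1]}f .$$

With $p=\lceil n^{2/(4s+1)}\rceil$, set

$$b_j(x)=p^{-s}b(px-j+1),\qquad l_\lambda=\sum_{j=1}^p\lambda_jb_j .$$

Then $\|l_\lambda^{(i)}\|_q=p^{i-s}\|b^{(i)}\|_q$ for $q=2$ and $q=\infty$. In particular,

$$|l_\lambda^{(m)}(x)-l_\lambda^{(m)}(y)|\le Ap^{-\nu}\min(1,p|x-y|)\le A|x-y|^\nu,$$

and $l_\lambda\in\tilde{\mathscr L}_s(t,A)$ for large $n$.

For large $n$ the functions $g_j=b_j/f$, taken to be zero outside $[0,1]$, satisfy Assumption $\mathbb A$, and $f_\lambda=f+l_\lambda$. Moreover $a_j\le p^{-2s-1}$, so that $n^2\sum_ja_j^2\le n^2p^{-4s-1}\le1$.

Add the expansions (2.2) for $l_\lambda$ and $-l_\lambda$. The linear terms cancel, and each quadratic term with $i+j<2k$ is $O(p^{2(k-s)-1})$. Uniformly in $\lambda$, therefore,

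$$T(f_\lambda)+T(f_{-\lambda})-2T(f)\ge p^{2(k-s)}\Big[(\theta-2\omega(t))\|b^{(k)}\|_2^2-O(1/p)\Big].$$

For small $t$ and large $n$ the bracket exceeds $\frac12\theta\|b^{(k)}\|_2^2>0$. Since $p\le2n^{2/(4s+1)}$, Corollary 1 applies on $B_t$ with $\beta=\varepsilon n^{-\delta}$, where $\varepsilon=4^{k-s}\theta\|b^{(k)}\|_2^2/8$. □

*Several dimensions.* Let $s_i=m_i+\nu_i$ and $A_i>0$ for $1\le i\le d$, and define $s$ by $d/s=\sum_i1/s_i$. We use the usual anisotropic class. Thus $B_t$ consists of the functions $f+l$ such that:

- $l$ has compact support in $(0,1)^d$ and integral zero;
- $|\partial_i^rl|\le t$ for all $i$ and $0\le r\le m_i$;
- $\partial_i^{m_i}l$ is $\nu_i$-Hölder with constant $A_i$ as a function of the $i$th variable.

(The definition displayed in BM takes increments in all directions. Our proof also covers that version when the $s_i$ are equal.)

**Theorem 3.** *Suppose that $\log f$ is bounded on $[0,1]^d$ and that $B_t\subset\Theta$ for small $t$. Suppose that (2.2) holds for $f+l\in B_t$, with $k=0$, integrals over $[0,1]^d$ and $\theta=\inf T''_{0,0}>0$. Then the conclusion of Theorem 2 holds with $\delta=4s/(4s+d)$.*

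The proof is in the Appendix.

## 3. Estimation at the rate $1/\sqrt n$.

Let $s\ge2k+\frac14$, so that $m\ge2k$. Let $\mathscr P$ be the space of $C^{2k}$ functions $a$ on $[0,1]$ which, if $k\ge1$, satisfy $a^{(i)}(0)=a^{(i)}(1)$ for $0\le i\le2k$. No boundary condition is imposed when $k=0$. The model $\mathscr F$ is any nonempty set of densities on $[0,1]$ contained in $\mathscr L_s(\mathbf K,A)\cap\mathscr P$.

The function $\varphi(y_0,\dots,y_k,x)$ has $\max(3,k+2)$ continuous derivatives on $\Omega\times[0,1]$, where $\Omega$ is a compact neighborhood of $\prod_{i=0}^k[K_i',K_i]$. Its partial derivatives in the $y$ variables are written $\varphi_i'$ and $\varphi''_{i,j}$. For $g\in\mathscr F$ and $a\in\mathscr P$, put $\mathbf g(x)=(g(x),\dots,g^{(k)}(x),x)$ and

$$W_i=\varphi_i'(\mathbf g)+\sum_{j=0}^k\varphi''_{i,j}(\mathbf g)\,a^{(j)},\qquad\psi_{g,a}=\sum_{i=0}^k(-1)^iW_i^{(i)} .$$

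For $e\in\mathscr P$, integration by parts gives

$$\sum_{i=0}^k\langle W_i,e^{(i)}\rangle=\langle\psi_{g,a},e\rangle+\sum_{j=0}^{k-1}c_j(g,a)\,e^{(j)}(0), \tag{3.1}$$

where $c_j(g,a)=\sum_{i=j+1}^k(-1)^{i-j-1}\big[W_i^{(i-j-1)}\big]_0^1$.

**Assumption $\mathbb B$.** The last sum in (3.1) vanishes whenever $e=f-g$ with $f,g\in\mathscr F$, and $a\in\mathscr P$.

This holds in each of the following cases.

1. $k=0$. The sum is empty.
2. $\varphi$ does not depend on $x$, or extends with the same smoothness to a $1$-periodic function of $x$. Every $c_j$ is zero.
3. $\varphi$ is arbitrary, and the members of $\mathscr F$ share the values $f(0),\dots,f^{(k-1)}(0)$. This includes densities supported by $[0,1]$ which have smoothness $s$ on the whole line.

**Theorem 4.** *Let $s\ge2k+\frac14$, let $\mathscr F$ and $\varphi$ be as above, and let Assumption $\mathbb B$ hold. There are estimators $\hat T_n$ of the functional (1.1) and a constant $C$ such that, for all $n\ge4$,*

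$$\sup_{f\in\mathscr F}\mathbb E_f|\hat T_n-T(f)|^2\le C/n .$$

**Remark 2.** BM do not state Assumption $\mathbb B$, but their formula (3.4) discards the boundary terms. Without the assumption the theorem is false. For example, $k=1$ and $\varphi=xy_1$ give $T(f)=f(1)-1$, which is a point value. Proposition 1 in the Appendix shows that, on a ball with an interior point, Theorem 4 covers every $\varphi$ of the stated smoothness for which its conclusion is true.

From now on $\sigma=2k+\frac14$, and $C$ denotes constants depending only on $k$, $\mathbf K$, $A$ and $\varphi$. For $f\in\mathscr F$, the derivatives of order at most $2k$ are bounded by $C$, and $f^{(2k)}$ is $\frac14$-Hölder with constant $C$. When $k\ge1$ the same is true of the periodic extension of $f$. We need three standard facts about kernel estimators.

**Lemma 2.** *Let $1/r\le h\le1$. From $r$ observations with density $f\in\mathscr F$ one can form an estimator $u\in\mathscr P$, with mean $\bar f$, such that for $0\le i\le2k$, $x\in[0,1]$ and $w\in\mathbb L^2$,*

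$$|\bar f^{(i)}(x)-f^{(i)}(x)|\le Ch^{\sigma-i}, \tag{3.2}$$

$$\mathbb E_f|u^{(i)}(x)-f^{(i)}(x)|^6\le Ch^{-6i}\big[h^{6\sigma}+(rh)^{-3}\big], \tag{3.3}$$

$$\mathbb E_f\langle w,u^{(i)}-\bar f^{(i)}\rangle^2\le Cr^{-1}h^{-2i}\|w\|_2^2 . \tag{3.4}$$

*Proof.* Take $u(x)=r^{-1}\sum_{l=1}^r\kappa(x,X_l)$, with $\kappa$ as follows. If $k=0$, let $\kappa(x,\cdot)$ be the density on $[0,1]$ proportional to $(h-|x-\cdot|)_+$. It is at most $2/h$, and (3.2) follows from the Hölder condition.

If $k\ge1$, fix a smooth $\Delta$ with compact support in $(-\frac12,\frac12)$, integral one and vanishing moments of orders $1,\dots,2k$. Let $\kappa(x,y)=\sum_{z\in\mathbb Z}h^{-1}\Delta((x-y+z)/h)$. With $f$ extended periodically, $\bar f^{(i)}(x)=\int\Delta(t)f^{(i)}(x-ht)\,dt$, and Taylor's formula gives (3.2).

In both cases $|\partial_x^i\kappa(x,y)|\le Ch^{-i-1}I(x,y)$, where $I$ is the indicator that $x-y$ lies within $h$ of an integer. The integral of $I$ in either variable is at most $2h$.

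Let $Y_l$ be $h^{i+1}\partial_x^i\kappa(x,X_l)$ minus its mean. The absolute moments of $Y_l$ of orders $2$ to $6$ are at most $Ch$. In the expansion of $\mathbb E_f(\sum_lY_l)^6$, a nonzero term repeats each of its indices, and so has at most three distinct indices. Hence

$$\mathbb E_f\Big(\sum_lY_l\Big)^6\le C\big[rh+(rh)^2+(rh)^3\big]\le C(rh)^3 .$$

Dividing by $(rh^{i+1})^6$ and using (3.2) gives (3.3).

Finally, $\langle w,u^{(i)}\rangle$ is an average of $r$ independent copies of $Z=\int w(x)\,\partial_x^i\kappa(x,X_1)\,dx$. By the Cauchy–Schwarz inequality, $Z^2\le Ch^{-2i-1}\int w^2(x)I(x,X_1)\,dx$. Thus $\mathbb E_fZ^2\le Ch^{-2i}\|w\|_2^2$, which gives (3.4). □

*Proof of Theorem 4.* Take four disjoint blocks of $r=\lfloor n/4\rfloor$ observations, and write $N(w)=\sum_{i=0}^k\|w^{(i)}\|_6$.

*The preliminary estimator.* Let $\tilde f$ be the estimator of Lemma 2 computed from the first block with bandwidth $r^{-1/(2\sigma+1)}$. Since $6(\sigma-k)\ge2\sigma+1$, inequality (3.3) gives $\mathbb E_fN(\tilde f-f)^6\le C/r$.

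Fix a sequence in $\mathscr F$ which is dense for $N$. Let $g$ be its first term with $N(g-\tilde f)\le\inf_{\mathscr F}N(\cdot-\tilde f)+1/r$. This choice is measurable, and $N(g-f)\le2N(\tilde f-f)+1/r$. Hence

$$g\in\mathscr F,\qquad\mathbb E_fN(g-f)^6\le C/r. \tag{3.5}$$

*The estimator.* Let $u$ and $v$ be the estimators of Lemma 2 computed from the second and third blocks with bandwidth $h=r^{-1/(4k+1)}$, and let $\bar f$ be their common mean. Since $rh=h^{-4k}$, inequality (3.3) gives, for $u$ and likewise for $v$,

$$\mathbb E_f|u^{(i)}(x)-f^{(i)}(x)|^2\le Ch^{2(2k-i)},\qquad0\le i\le2k. \tag{3.6}$$

Put

$$S(w_1,w_2)=\sum_{i,j=0}^k\big\langle\varphi''_{i,j}(\mathbf g),w_1^{(i)}w_2^{(j)}\big\rangle,\qquad a=\frac{u+v}2-g,\qquad\psi=\psi_{g,a}.$$

With $\bar\psi$ the empirical mean of $\psi$ over the fourth block, define

$$\hat T_n=T(g)+\bar\psi-\langle\psi,g\rangle-\tfrac12S(u-g,v-g).$$

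*The error.* Let $e=f-g$. Taylor's formula on the convex set $\prod_{i=0}^k[K_i',K_i]$ gives

$$T(f)=T(g)+\sum_{i=0}^k\langle\varphi_i'(\mathbf g),e^{(i)}\rangle+\tfrac12S(e,e)+R,\qquad|R|\le CN(e)^3 .$$

By (1.2) with $a_1=u-g$ and $a_2=v-g$,

$$\tfrac12S(e,e)=S(a,e)-\tfrac12S(u-g,v-g)+\tfrac12S(u-f,v-f).$$

By (3.1) and Assumption $\mathbb B$, $\sum_i\langle\varphi_i'(\mathbf g),e^{(i)}\rangle+S(a,e)=\langle\psi,e\rangle$. Therefore

$$\hat T_n-T(f)=\big(\bar\psi-\langle\psi,f\rangle\big)-\tfrac12S(u-f,v-f)-R. \tag{3.7}$$

We show that each of these three terms has second moment at most $C/r$. For $R$ this is (3.5).

The function $\psi$ involves derivatives of $\varphi$ of order at most $k+2$ and derivatives of $g$ of order at most $2k$, all of which are bounded. Hence $|\psi|\le C(1+\sum_{i\le2k}|a^{(i)}|)$, and (3.6) gives $\mathbb E_f\psi(x)^2\le C$ for every $x$. Conditioning on the first three blocks, we get

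$$\mathbb E_f\big(\bar\psi-\langle\psi,f\rangle\big)^2\le r^{-1}\mathbb E_f\langle\psi^2,f\rangle\le C/r .$$

For the middle term of (3.7), write

$$S(u-f,v-f)=S(u-\bar f,v-f)+S(v-\bar f,\bar f-f)+S(\bar f-f,\bar f-f). \tag{3.8}$$

If the pair $(g,w)$ is independent of $u$, then (3.4), applied conditionally on this pair, gives

$$\mathbb E_fS(u-\bar f,w)^2\le Cr^{-1}h^{-2k}\,\mathbb E_fN(w)^2,$$

and the same holds with $v$ in place of $u$. Now $\mathbb E_fN(v-f)^2\le Ch^{2k}$ by (3.3), and $N(\bar f-f)\le Ch^{k+1/4}$ by (3.2). So the first two terms of (3.8) have second moments at most $C/r$. The square of the last is at most $CN(\bar f-f)^4\le Ch^{4k+1}=C/r$. Since $r\ge n/7$, the theorem follows. □

## APPENDIX

Nothing in this Appendix is needed for Theorems 1, 2 and 4.

*Proof of Theorem 3.* Take a smooth $b\ne0$ with compact support in $(0,1)^d$ and integral zero. Scale it so that $2\|\partial_i^{m_i}b\|_\infty\le A_i$ and $\|\nabla\partial_i^{m_i}b\|_\infty\le A_i$ for all $i$, and $\|b\|_2^2\le2^{-d/2}\inf_{[0,1]^d}f$. Put

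$$\rho=n^{-2s/(4s+d)},\qquad p_i=\lfloor\rho^{-1/s_i}\rfloor,\qquad p=\prod_ip_i\ge2^{-d}\rho^{-d/s}.$$

Cut the cube into $p$ boxes with sides $1/p_i$. Let $b_j$ be $\rho$ times the copy of $b$ rescaled to the $j$th box, and put $l_\lambda=\sum_j\lambda_jb_j$ and $g_j=b_j/f$.

Since $\rho\le p_i^{-s_i}$, the verification made for Theorem 2 applies in each variable. For large $n$, therefore, $f+l_\lambda\in B_t$ and Assumption $\mathbb A$ holds. Moreover,

$$n^2\sum_ja_j^2\le2^{-d}n^2\rho^4/p\le n^2\rho^{4+d/s}=1,$$

$$T(f+l_\lambda)+T(f-l_\lambda)-2T(f)\ge(\theta-2\omega(t))\,\rho^2\|b\|_2^2 .$$

As $\rho^2=n^{-\delta}$, Corollary 1 gives the result. □

We finish with the necessity of Assumption $\mathbb B$. Call $g\in\mathscr F$ *interior* if $g>0$ and $K_i'<g^{(i)}<K_i$ on $[0,1]$ for $0\le i\le m$, and if the Hölder constant of $g^{(m)}$ is less than $A$.

**Proposition 1.** *In the setting of Section 3, let $\mathscr F$ be the set of all densities in $\mathscr L_s(\mathbf K,A)\cap\mathscr P$, and suppose that it has an interior element $g_0$. If Assumption $\mathbb B$ fails, then for some $c>0$ and all large $n$,*

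$$\inf_{\hat T_n}\sup_{f\in\mathscr F}\mathbb E_f|\hat T_n-T(f)|^2\ge c\,n^{-2s/(2s+1)} .$$

*Proof.* Suppose first that $c_j(g,0)=0$ for every interior $g$ and every $j<k$. Let $g$ be interior and let $a$ be smooth and $1$-periodic with integral zero. Then $g+ta$ is interior for small $t$, so

$$c_j(g,a)=c_j(g,0)+\frac d{dt}c_j(g+ta,0)\Big|_{t=0}=0 .$$

The number $c_j(g,a)$ depends on $a\in\mathscr P$ only through $a(0),\dots,a^{(2k-1)}(0)$, and the functions $a$ just considered realize all such values. It therefore vanishes for all $a\in\mathscr P$. Any $g\in\mathscr F$ is the $C^{2k}$ limit of the interior densities $(1-t)g+tg_0$ as $t\downarrow0$. So all the $c_j$ vanish identically and Assumption $\mathbb B$ holds, contrary to hypothesis.

Hence $c_j(g,0)\ne0$ for some interior $g$ and some $j<k$. Take a smooth $b$ with compact support in $(-\frac12,\frac12)$ and integral zero, such that $b^{(j)}(0)$ is the only nonzero number among $b(0),\dots,b^{(k-1)}(0)$. Let $h=n^{-1/(2s+1)}$, and let $e$ be the $1$-periodic function equal to $h^sb(x/h)$ on $[-\frac12,\frac12]$. After multiplying $b$ by a small constant, we have $g+e\in\mathscr F$ and $\int e^2/g\le1/n$ for large $n$.

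By Taylor's formula and (3.1) with $a=0$,

$$T(g+e)-T(g)=c_j(g,0)\,b^{(j)}(0)\,h^{s-j}+O(h^{s+1})+O(h^{2(s-k)+1}).$$

Since $s>2k$, the absolute value of this difference is at least $2\beta$ for large $n$, where $\beta$ is a fixed positive multiple of $h^s$.

Let $\eta$ be the larger of the probabilities, under $g$ and under $g+e$, that $\hat T_n$ errs by at least $\beta$. The likelihood ratio $d\mathbb P^n_{g+e}/d\mathbb P^n_g$ has second moment at most $(1+1/n)^n<3$. The Cauchy–Schwarz inequality applied to the event $\{|\hat T_n-T(g)|\ge\beta\}$ gives $(1-\eta)^2\le3\eta$. Thus $\eta\ge\frac15$, and the maximal risk is at least $\beta^2/5$. □
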